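# When analytic approximations to the median of the gamma distribution converge to the wrong function

Claude

*Autonomous unpublished manuscript*

## Abstract

The median of the gamma distribution has a known expansion at each end of the range of its shape parameter $\alpha$. Lyon (2026) approximates it in three forms built on rational interpolators, and reaches a worst relative error of $0.0011$ at degree 2 with every coefficient set from those expansions. We ask what happens when the degree $n$ is raised and more terms are matched. Suppose that $m$ conditions are imposed at $\alpha=0$, that $d$ constants are left free, and that the remaining conditions are imposed at infinity.

If $m/\log n\to\infty$ and $d=o(m)$, then in all three forms the approximations converge in measure on compact intervals to an explicit function that is not the median, and their worst error tends to infinity. For bounded $d\le m$, the threshold $\log n$ is sharp. Along the sequence that continues Lyon's formula, the worst error grows at least as fast as $(n/\log n)^{4/3}$. Fitting helps only at a price: for each $\varepsilon>0$, the worst error can tend to zero only if $m\le(1+\varepsilon)d+O_\varepsilon(\log n)$, and the factor $1+\varepsilon$ cannot be lowered below 1.

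## 1 Introduction

The median $\nu(\alpha)$ of the standard gamma distribution with shape $\alpha>0$ is defined by $\Gamma(\alpha,\nu)=\frac12\Gamma(\alpha)$, where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function. Chen and Rubin (1986) placed it between $\alpha-\frac13$ and $\alpha$. Choi (1994) and Berg and Pedersen (2006) developed its series at large $\alpha$, and the latter also found its asymptote $e^{-\gamma}2^{-1/\alpha}$ at small $\alpha$.

Lyon (2021, 2026) turned these limits into formulas for the whole range. He writes

$$
\nu=\frac{A(\alpha)+\alpha}{2^{1/\alpha}}=\frac{B(\alpha)}{2^{1/\alpha}-1}=\frac{C(\alpha)}{2^{1/\alpha}-1-c/\alpha^2},\qquad c=\Big(\tfrac12\log2-\tfrac13\Big)\log 2, \tag{1}
$$

and replaces the bounded function $A$, $B$, or $C$ by a rational function, giving Forms A, B, and C. He calls an interpolator *analytic* when its coefficients are all set from known properties of the median, with none fitted. His best one is of Form C and degree 2, and takes two conditions at zero and three at infinity.

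Every further term of both expansions is available in closed form, so this formula begins an infinite sequence that needs no fitting. Does the sequence converge to the median?

Its members are two-point Padé approximants. For Stieltjes functions, these converge when the associated strong moment problem is determinate (Jones, Thron, and Waadeland, 1980). Buslaev (2013), building on Stahl (1997) and Gonchar and Rakhmanov (1989), treated pairs of convergent series with finitely many branch points. There each series attracts the approximants on a domain of its own, and Yattselev (2021) obtained strong asymptotics in the simplest cases. Honda and Jatkar (2015) studied numerically how such interpolations behave when one series diverges. These theorems do not cover the gamma median, whose series at infinity diverges and whose series at zero sums to a different function, with infinitely many branch points.

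Here we show that the answer is no. The series at zero takes over the whole half-line. When the number of free constants is bounded, it does so as soon as it supplies much more than $\log n$ conditions, even though all the others come from infinity. We also find how far out the large errors reach, and how many fitted constants are needed to remove them.

Section 2 describes the two expansions, Section 3 defines the interpolators, and Section 4 presents the results. Section 5 summarizes them. The theorems are stated in full and proved in the appendices.

## 2 The median at the two ends

To treat the forms together, let $\omega(\alpha)>0$ be the denominator in (1). Let $\delta=1$ for Form A and $\delta=0$ for Forms B and C. The function to be approximated is then

$$f=\omega\nu-\delta\alpha .$$

It is real-analytic on $(0,\infty)$, with finite positive limits at both ends. From here on, $C$ in formulas denotes constants that depend only on the form.

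**Small $\alpha$.** Put

$$
G(\alpha)=\Gamma(1+\alpha)^{1/\alpha},\qquad f_0=G-\delta\alpha,\qquad \nu^\flat=G/\omega .
$$

Since $\nu=2^{-1/\alpha}G\,(1+O(2^{-1/\alpha}))$ (Lyon, 2026, Section 2), the difference $f-f_0$ vanishes faster than every power of $\alpha$. So the expansion of $f$ at zero converges, but its sum is $f_0$.

Using $f_0$ in (1) gives $\nu^\flat$ in place of $\nu$. For Form A this is the lower bound $2^{-1/\alpha}\Gamma(1+\alpha)^{1/\alpha}$ of Lyon (2021). Since $G\sim\alpha/e$,

$$
|f-f_0|\asymp\alpha,\qquad |\nu-\nu^\flat|\asymp\alpha^{2-\delta}\qquad\text{as }\alpha\to\infty. \tag{2}
$$

**Large $\alpha$.** The series $\nu\sim\alpha-\frac13+\frac{8}{405\alpha}+\cdots$ gives an expansion of $f$ in powers of $1/\alpha$. In the complex plane, this expansion belongs to two holomorphic functions, one continuing $f$ and one living around the negative axis. On the upper imaginary axis they differ by about a constant times $\alpha^{\pm1/2}e^{2\pi i\alpha}$ (Appendix A). The exponential in this jump is responsible for the threshold $\log n$. The half-integer power supplies the positivity used in the proofs.

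## 3 Analytic interpolators of any degree

**Conditions.** An *interpolator of degree $n\ge2$ and type $(m,l)$* is a ratio $R=p/q$ of real polynomials of degree at most $n$, with $q\not\equiv0$, such that

$$
qf-p=O(\alpha^m)\quad(\alpha\to0),\qquad qf-p=O(\alpha^{n-l})\quad(\alpha\to\infty). \tag{3}
$$

Here $m,l\ge1$ and $m+l\le 2n+1$. This $R$ is Lyon's interpolator $g$, rescaled to run between the limits of $f$. Any $R$ that matches $m$ terms at zero and $l$ terms at infinity satisfies (3). The conditions are linear, and they always have a solution when $m+l=2n+1$.

**Free constants.** The number of constants left over is

$$d=2n+1-m-l .$$

They may be chosen in any way, for example by fitting or by exactness at $\alpha=1$. Lyon's best analytic formula is the member $n=2$ of the Form C sequence of type $(n,n+1)$, with $d=0$. His best analytic Form B formula has $n=2$, type $(2,2)$, and $d=1$.

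**Accuracy.** The approximation to the median is $\hat\nu=(R+\delta\alpha)/\omega$. We use Lyon's worst error,

$$
E=\sup_{\alpha>0}\,\max\big(|\hat\nu-\nu|,\ |\hat\nu/\nu-1|\big).
$$

## 4 Results

The following hold for each of the three forms.

**The limit.** If $m/\log n\to\infty$ and $d=o(m)$, then

$$
|\hat\nu-\nu^\flat|^{1/m}\longrightarrow\frac{\sqrt{1+\alpha}-1}{\sqrt{1+\alpha}+1}
$$

in measure on compact intervals, and $E\to\infty$ (Theorem 1). So the approximations converge geometrically, but to $\nu^\flat$. At $\alpha=1$, where the median is $\log2$, the function $\nu^\flat$ equals $\frac12$ for Form A and 1 for Form B. If the denominators have nonnegative coefficients, as in Lyon's family, the convergence is locally uniform.

**The price of fitting.** If $m\ge(1+\varepsilon)d+b\log n$, with $b$ depending only on $\varepsilon$, then $E$ has a positive lower bound that does not depend on the degree. On the other hand, there are interpolators with $m\sim d\sim n$ and $E\to0$ (Theorem 2). Thus, beyond a logarithmic allowance, each condition at zero must be paid for with about one free constant.

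**The reach of the large errors.** Let $d$ be bounded, with $d\le m\le l$, and put

$$X=(m/\log n)^{2/3}.$$

If $X\to\infty$, the worst absolute error on $(0,X]$ is at least of order $X$ for Form A, and $X^2$ for Forms B and C. Just beyond the scale $1+X$, the error is at most $n^{-\alpha}$ for most $\alpha$ (Theorem 3). It follows that, for bounded $d\le m$, the limit is $\nu^\flat$ if and only if $m/\log n\to\infty$.

The exponent $\frac23$ has an informal explanation. The conditions at zero pull $R$ toward $f_0$ with an error of about $e^{-2m/\sqrt\alpha}$. Those at infinity pull it toward $f$ with an error no better than about $n^{-4\alpha}$. The two balance where $\alpha^{3/2}$ is of order $m/\log n$.

## 5 Summary

Matching more terms at both ends does not lead to the median. Along the sequence of type $(n,n+1)$ that begins with Lyon's Form C formula,

$$
\hat\nu\longrightarrow\frac{\Gamma(1+\alpha)^{1/\alpha}}{2^{1/\alpha}-1-c/\alpha^2}\quad\text{in measure},\qquad \liminf_{n\to\infty}\frac{E}{(n/\log n)^{4/3}}>0 .
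$$

No bounded number of fitted constants changes this.

These results are asymptotic, and do not say at which degree the deterioration begins. We also leave open whether interpolators with $d=0$ and $m=O(\log n)$ can converge to the median uniformly on the whole half-line.

## Appendix A. The two ends in the complex plane

**Lemma 1.** *The function $G$ is holomorphic on $\Omega=\mathbb C\setminus(-\infty,-1]$, and $|G(z)|\le(2+|z|)^C$. Across each interval $(-j-1,-j)$, $j\ge1$, it continues from above and from below to functions $G_1$ and $G_2$, with*

$$
\frac{G_1(-t)-G_2(-t)}{i}\ge\frac{\operatorname{dist}(t,\mathbb Z)^2}{Ct}\qquad(j<t<j+1).
$$

*Proof.* The Weierstrass product gives

$$
\log G(z)=-\gamma+\sum_{j\ge1}\frac1j\Big(1-\frac{\log(1+z/j)}{z/j}\Big).
$$

The real part of $1-w^{-1}\log(1+w)$ is at most $C\min(1,|w|)$ on $\Omega$, which gives the upper bound. By the reflection formula (compare Berg, 2004),

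$$
G_{1,2}(-t)=\big(\Gamma(t)\,|\sin\pi t|/\pi\big)^{1/t}e^{\pm i\pi j/t}.
$$

The first factor is at least $\operatorname{dist}(t,\mathbb Z)/\pi$, and $\sin(\pi j/t)\ge2(t-j)/t$. ∎

**Lemma 2.** *For some $r_0\ge4$, there are functions $f_\pm$ holomorphic on the sectors $\Lambda_\pm=\{|z|\ge r_0,\ |\arg(\pm z)|\le5\pi/6\}$ and real on the real axis, with $f_+=f$ on $[r_0,\infty)$, such that:*

*(i) They have the same asymptotic expansion in nonnegative powers of $1/z$, uniformly in their sectors.*

*(ii) In the upper part of $\Lambda_+\cap\Lambda_-$,*

$$f_--f_+=\kappa z^\beta e^{2\pi iz}(1+O(1/z)),$$

*where $\kappa>0$, $\beta=\pm\frac12$, and the $O$-term has modulus at most $\frac14$.*

*(iii) The function $f_-$ has two different analytic continuations to a common disc.*

*Proof. Ramanujan's function.* On the Riemann surface of the logarithm, put

$$K(z)=z^{1-z}e^z\Gamma(z,z),\qquad H(z)=z^{1-z}e^z\Gamma(z).$$

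Nemes (2016, equation (1.2) and Section 5.3) proves that $K$ has an asymptotic expansion $\sqrt{\pi z/2}-\frac13+\cdots$ in descending powers of $z^{1/2}$, valid for $|\arg z|\le2\pi-\varepsilon$. Define

$$
\theta_+=\tfrac12H-K\quad(|\arg z|<\pi),\qquad \theta_-=-\tfrac12\big(K(z)+K(ze^{-2\pi i})\big)\quad(0<\arg z<2\pi).
$$

The half-integer powers cancel in $\theta_-$, leaving an expansion $\frac13+\cdots$ in powers of $1/z$. The connection formula

$$\Gamma(z,ze^{-2\pi i})=e^{-2\pi iz}\Gamma(z,z)+(1-e^{-2\pi iz})\Gamma(z)$$

gives

$$
\theta_+-\theta_-=\tfrac12e^{2\pi iz}H(z)\qquad(0<\arg z<\pi). \tag{4}
$$

By Stirling's series, $\theta_+$ has an expansion in powers of $z^{1/2}$ on $\Lambda_+$. By (4), it is the same as that of $\theta_-$.

*The median.* We use the relation between the median and Ramanujan's function $\theta_+$ that goes back to Choi (1994). Substituting $t=\alpha-w$ in $\int_\nu^\alpha t^{\alpha-1}e^{-t}dt=\frac12\Gamma(\alpha)-\Gamma(\alpha,\alpha)$ shows that $\chi=\alpha-\nu$ solves

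$$
\int_0^\chi(1-w/z)^{z-1}e^w\,dw=\theta \tag{5}
$$

with $z=\alpha$ and $\theta=\theta_+(\alpha)$. The left side is holomorphic in $(1/z,\chi)$ near $(0,\frac13)$, and equals $\chi$ when $1/z=0$. So (5) has a holomorphic solution $\chi(1/z,\theta)$, with $\partial_\theta\chi=1+O(1/z)$.

Put $\nu_\pm=z-\chi(1/z,\theta_\pm)$ and $f_\pm=\omega\nu_\pm-\delta z$. Then (i) holds. By (4),

$$\nu_--\nu_+=\sqrt{\pi z/2}\;e^{2\pi iz}(1+O(1/z)).$$

This gives (ii) for large $r_0$, since $\omega\sim1$ for Form A and $\omega\sim(\log 2)/z$ for the others.

*A branch point.* For real $\alpha$ and $\xi>0$, put

$$F(\alpha,\xi)=\operatorname{Re}\big[e^{-i\pi\alpha}\Gamma(\alpha,\xi e^{i\pi})\big],\qquad\text{so that}\qquad\partial_\xi F=-\xi^{\alpha-1}e^\xi.$$

For $\alpha=-a\le-r_0$ and $\xi=-\nu_-(\alpha)$, the left side of (5) is $a^{a+1}e^{-a}(F(\alpha,a)-F(\alpha,\xi))$, and $\theta_-(\alpha)=a^{a+1}e^{-a}F(\alpha,a)$. Hence $F(\alpha,\xi)=0$.

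As $\xi$ increases, $F$ decreases to $-\infty$. It starts from $+\infty$ if $\alpha\le0$, and from $\Gamma(\alpha)\cos\pi\alpha$ if $\alpha>0$. So the root $\xi(\alpha)$ is real-analytic for all $\alpha<\frac12$, and tends to 0 as $\alpha\uparrow\frac12$. Near that point its equation reads

$$
\xi\Big(\sum_{j\ge0}\frac{\alpha\,\xi^j}{j!\,(\alpha+j)}\Big)^{1/\alpha}=\big(\Gamma(1+\alpha)\cos\pi\alpha\big)^{1/\alpha}.
$$

Thus $\xi$ is a holomorphic function of $\alpha$ and of the right side, and is injective in the latter. A small circuit around $\alpha=\frac12$ multiplies the right side by $e^{2\pi i/\alpha}$, and so changes $\xi$. With a detour around the singularity of $\omega$ at 0, this proves (iii). ∎

## Appendix B. The conditions at infinity limit the growth of the denominator

Assume $d\le m$, and put $k=\lceil(m+d)/2\rceil$. Then $k\le m$ and $k\le n$. Giving up one condition at infinity if necessary, we may assume $m+d=2k$.

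Write $h_0=qf_0-p$ and $h_\pm=qf_\pm-p$. By (3) and Lemma 2(i), $h_0$ has a zero of order at least $m$ at 0, and $h_\pm=O(z^{2k-n-1})$ in $\Lambda_\pm$.

Fix $\rho$ with $r_0\le\rho\le n$, and put $\lambda=\log(n/\rho)$ and $z=x+iy$. Let $\Sigma_0$ consist of the circle $|z|=\rho$ and the segment $[-\rho,-1]$. Let $\Sigma$ be $\Sigma_0$ together with the two rays $x=0$, $|y|\ge\rho$. Define $h=h_0$ inside the circle, and $h=h_\pm$ outside it where $\pm x>0$.

The jump of $h$ across $\Sigma$ is $q\Delta$, where $\Delta$ is the jump of the corresponding function $f_0$ or $f_\pm$. By Lemmas 1 and 2, $|\Delta|\le n^C$ on $\Sigma_0$. Normalize $(p,q)$ by

$$
\max_{\Sigma_0}|q(z)z^{-k}|=1. \tag{6}
$$

**Lemma 3.** *(a) For $\rho\le|z|\le n$,*

$$|q(z)z^{-k}|\le n^Ce^{2\lambda|x|+C|z|}.$$

*(b) Let $T$ be a polynomial of degree at most $n-d$. Suppose that $|T(z)|\le M|z|^{m-k}$ on $\Sigma_0$, and $|T(z)|\le M|z|^{m-k}e^{\pi|z|}$ on the rays. Then, off $\Sigma$,*

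$$|h(z)T(z)|\le \frac{n^CM|z|^m}{\operatorname{dist}(z,\Sigma)}.$$

*(c) If $k+d<n$, then $\max_{|z|=\rho}|q(z)z^{-k}|\ge n^{-C_d}$, where $C_d$ depends only on $d$ and the form.*

*Proof. A bound in mean square.* Write $q(-z)=S(z)+z^{k+1}V(z)$ with $\deg S\le k$. By Cauchy's estimates,

$$|S(z)|\le(k+1)|z|^k\quad(|z|\ge\rho),\qquad |V(z)|\le n\quad(|z|\le\rho).$$

The function $hVz^{-k}$ is holomorphic off $\Sigma$ and is $O(z^{-2})$ at infinity. Therefore $\int_\Sigma qVz^{-k}\Delta\,dz=0$. The part of this integral over $\Sigma_0$ is at most $n^C$ in modulus.

On the rays $q(-z)=\overline{q(z)}$, so $qVz^{-k}=(|q|^2-qS)z^{-2k-1}$. Put

$$I=\int_{\text{rays}}|q|^2|z|^{-2k-1}|\Delta|\,|dz|.$$

The Cauchy–Schwarz inequality gives

$$
\Big|\int_{\text{rays}}|q|^2z^{-2k-1}\Delta\,dy\Big|\le n^C(1+I^{1/2}).
$$

By Lemma 2(ii), the argument of $z^{-2k-1}\Delta$ on the upper ray is within $\pi/12$ of $\frac\pi2(\beta-2k-1)$, which is an odd multiple of $\pi/4$. On the lower ray the values are conjugate. So the real part has one sign on both rays and is at least half the modulus. The left side is therefore at least $I/2$, and hence $I\le n^C$.

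*A bound on the rays.* On an interval of length $1/n$, the maximum of a polynomial of degree at most $n$ is at most $(n+1)\sqrt n$ times its $L^2$ norm (Nikolskii's inequality). The weight in $I$ varies by a bounded factor on such an interval. Hence

$$|q(it)|\le n^C|t|^ke^{\pi|t|}\qquad(\rho\le|t|\le10n).$$

For $|t|>10n$, the Bernstein–Walsh inequality bounds $|q(it)|$ by $(4|t|/n)^n$ times its maximum for $n\le|t|\le2n$. Since $4e^{2\pi}<10^4$, we obtain, on the whole of both rays,

$$
|q(it)t^{-k}|\le n^Ce^{\varphi(t)},\qquad 
\varphi(t)=\begin{cases}\pi|t|,&|t|\le10n,\\ 5n\log(|t|/n),&|t|>10n.\end{cases} \tag{7}
$$

In the second range, $\varphi(t)\le2|t|$.

*Part (a).* Apply the Phragmén–Lindelöf principle in each of the regions $|z|>\rho$, $\pm x>0$. By (6) and (7), $\log|qz^{-k}|$ is at most $C\log n$ plus the Poisson integral of $\varphi$ for the half-plane.

For $|z|\le n$, the range $|t|>10n$ contributes $O(|x|)$ to that integral. The rest contributes at most

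$$
\pi|y|+|x|\log(1+121n^2/x^2)\le\pi|y|+2\lambda|x|+22\rho .
$$

*Part (b).* The function $hTz^{-m}$ is holomorphic off $\Sigma$ and is $O(1/z)$ at infinity. It is therefore the Cauchy integral of its jump $qTz^{-m}\Delta$. By (6), (7), and Lemma 2(ii), the $L^1$ norm of this jump is at most $n^CM$.

*Part (c).* Let $\sigma$ be the maximum in question, and suppose $\sigma<1$. Now let $S$ be the Taylor polynomial of $q$ of degree $k$. Cauchy's estimates give

$$|S|\le(k+1)\sigma|z|^k\quad(|z|\ge\rho),\qquad |q-S|\le n\sigma|z|^k\quad(|z|\le\rho).$$

Since $hSz^{-m}=O(z^{-2})$, we have $\int_\Sigma qSz^{-m}\Delta\,dz=0$. The circle and the rays contribute at most $n^{C_d}\sigma$ to this integral, and so does replacing $S$ by $q$ on the segment. There $\Delta$ has constant argument, by Lemma 1. Hence

$$
\int_1^\rho q(-t)^2\,t^{-m}|\Delta(-t)|\,dt\le n^{C_d}\sigma .
$$

The maximum in (6) is attained on the segment. Apply Markov's inequality on an interval of length $1/n$ containing that point. It shows that $|q(-t)|t^{-k}\ge1/(2e)$ on a subinterval of length $1/(4n^3)$. By Lemma 1, and since $m\le2k$, the integral is at least $n^{-C}$. ∎

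**The numerator.** With $T=z^{m-k}$, part (b) gives

$$|pz^{-k}|\le n^C\big(|qz^{-k}|+1/\operatorname{dist}(z,\Sigma)\big)\qquad(0<|z|\le n).$$

The function $\log|pz^{-k}|$ is at most its mean over a unit disc, while $\log^+(1/\operatorname{dist}(z,\Sigma))$ has bounded means over such discs. Thus

$$
|p(z)z^{-k}|\le n^C\Big(1+\max_{|w-z|\le1}|q(w)w^{-k}|\Big)\qquad(2\le|z|\le n-1). \tag{8}
$$

**Subharmonic limits.** We use the following standard facts (Hörmander, 1994, Section 3.2). A sequence of subharmonic functions on a domain, locally uniformly bounded above, has a subsequence that either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic function $u$. In the second case it also converges in $L^1$ on every segment. A continuous majorant of $u$ on a compact set then majorizes the sequence there, up to $o(1)$. We pass to subsequences without comment, and allow the limit $-\infty$.

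The Riesz representation gives two more facts. A subharmonic function is the limit of its means over shrinking segments centered at a point. Also, if $u\not\equiv-\infty$ has Riesz mass at most $\mu$ near 0, then along any ray from 0,

$$
\text{mean of }u\text{ over }\eta\le|z|\le2\eta\ \ \ge\ \mu\log\eta-O(1)\qquad(\eta\to0). \tag{9}
$$

## Appendix C. The limit is the wrong function

**Theorem 1.** *Let $n\to\infty$ with $m/\log n\to\infty$ and $d/m\to0$. Then, for each form,*

$$
|\hat\nu-\nu^\flat|^{1/m}\longrightarrow\frac{\sqrt{1+\alpha}-1}{\sqrt{1+\alpha}+1}
$$

*in measure on every compact interval in $(0,\infty)$, and $\sup|\hat\nu-\nu|\to\infty$. If each $q$ has nonnegative coefficients, then $\hat\nu\to\nu^\flat$ locally uniformly.*

*Proof. Limits.* For this step assume only that $d\le m$, $m/\log n\to\infty$, and $k/m\to\mu$. Take $\rho=r_0$, and let

$$
U=\lim\frac1m\log(|p|+|q|)\ \text{ on }\mathbb C,\qquad v=\lim\frac1m\log|h_0|\ \text{ on }\Omega .
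$$

These limits exist along a subsequence, by Lemma 3(a), (8), and the maximum principle. Moreover $v\le U$, and

$$
U\le\mu\log|z|\quad(|z|>r_0+1). \tag{10}
$$

By (6), $U\not\equiv-\infty$. In the present theorem, $\mu=\frac12$.

*Gluing across the cut.* This step is in the spirit of the potential-theoretic method of Stahl and of Gonchar and Rakhmanov. Let $s=\sqrt{1+z}$ with $\operatorname{Re}s>0$, and put

$$
w=v-\log|s-1|,\qquad W=\max\big(w,\ U-\log|s+1|\big).
$$

Since $h_0/(s-1)^m$ is holomorphic on $\Omega$, both $w$ and $W$ are subharmonic there.

Take a small disc $D$ centered at a non-integer point of the cut. Let the indices 1 and 2 denote the objects formed by continuing $G$ and $s$ into $D$ from above and from below. Then $s_2=-s_1$.

By Lemma 1, $G_1-G_2$ is bounded away from zero on $D$. So the sum of the moduli of the two continuations of $h_0$ is comparable to $|p|+|q|$, which gives $U=\max(v_1,v_2)$.

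On the upper half of $D$ we have $s=s_1$ and $|s_2-1|=|s+1|\ge|s-1|$. It follows that

$$W=\max(w_1,w_2)$$

there, and the same holds on the lower half. Thus $W$ extends subharmonically to $\mathbb C\setminus\{-1,-2,\dots\}$.

By (10) and $v\le U$, the function $W$ is bounded above. The isolated singularities are therefore removable, and $W$ is a finite constant $W_0$.

*Identifying the limits.* Since $p$ and $q$ are real, $w_2(z)=w_1(\bar z)$. So both $w_1$ and $w_2$ equal $W_0$ at the center of $D$. By the maximum principle, they equal $W_0$ throughout $D$.

Hence $w$ and $U-\log|s+1|$ both attain their upper bound $W_0$ inside $\Omega$. Therefore

$$
v=W_0+\log|s-1|,\qquad U=W_0+\log|s+1|\qquad\text{on }\Omega .
$$

On the positive axis, $v<U$ and $|p|\le|h_0|+|qf_0|$. So $\frac1m\log|q|\to U$ in measure there. Since $\hat\nu-\nu^\flat=-h_0/(q\omega)$, the stated limit follows. It does not depend on the subsequence. By (2), the worst absolute error tends to infinity.

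If $q$ has nonnegative coefficients, it is nondecreasing on the positive axis. The convergence of $\frac1m\log q$ to the continuous function $U$ is then locally uniform. So is the upper bound $v+o(1)$ for $\frac1m\log|h_0|$, and the last assertion follows. ∎

## Appendix D. Each condition at zero costs a free constant

**Theorem 2.** *For every $\varepsilon>0$ there are $b>0$ and $E_0>0$ such that every interpolator with*

$$m\ge(1+\varepsilon)d+b\log n$$

*has worst relative error at least $E_0$. Conversely, for each form there is a sequence of interpolators with $m\sim d\sim n\to\infty$ and $E\to0$.*

*Proof. The lower bound.* If it fails, there is a sequence with $m\ge(1+\varepsilon)d$ and $m/\log n\to\infty$ whose worst relative error tends to zero. The first step of the proof of Theorem 1 applies, now with $\mu<1$.

By (10), $U$ has Riesz mass at most $\mu$. By the Schwarz lemma, $v\le\log|z|+O(1)$ near 0. So (9) shows that $v<U$ on a subset of $[\eta,2\eta]$ of positive measure, for small $\eta$.

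On that set $h_0/(|p|+|q|)\to0$ in measure, that is, $R\to f_0$. But $R\to f$ there as well. Hence the real-analytic functions $f$ and $f_0$ coincide, contrary to (2).

*Sharpness.* Since $1/\omega\le C(1+\alpha)$ and $\omega\nu\ge1/C$, we have

$$E\le C\sup_{\alpha>0}\,(1+\alpha)|R-f|.$$

The function $(1+\alpha)(f-f(\infty))$ is continuous on $[0,\infty]$. Given $\varepsilon>0$, the Weierstrass theorem therefore provides a polynomial $r$ in $1/(1+\alpha)$, say of degree $j$, with $r(0)=f(0)$ and $(1+\alpha)|r-f|<\varepsilon$.

Take any $m\ge1$. For $0<\eta\le1$, let $V(t)$ be the Taylor polynomial of degree $m-1$ of $(1+t)^m(f_0-r)(\eta t)$. For fixed $m$ and $r$, its coefficients are $O(\eta)$. Put

$$
R=r+\frac{V(\alpha/\eta)}{(1+\alpha/\eta)^m}.
$$

The added term is $O(\eta)/(1+\alpha)$, uniformly in $\alpha$. So $E\le C\varepsilon$ for small $\eta$.

This $R$ has degree $n=m+j$ and type $(m,1)$, so $d=m+2j$. Now let $\varepsilon\to0$, choosing $m$ so that $m\to\infty$ and $j/m\to0$. ∎

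## Appendix E. The threshold is logarithmic

**Theorem 3.** *Let $n\to\infty$ with $d$ bounded and $d\le m\le l$. Put $X=(m/\log n)^{2/3}$.*

*(a) If $X\to\infty$, then*

$$\liminf\ X^{\delta-2}\sup_{0<\alpha\le X}|\hat\nu-\nu|>0.$$

*(b) If $Y/(1+X)\to\infty$ and $Y\le(1+X)\sqrt{\log n}$, then $|\hat\nu-\nu|\le n^{-\alpha}$ on $[Y,2Y]$, outside a set of measure $o(Y)$.*

*Proof.* Take $\rho=\max(r_0,X)$ and $L=\rho\log n$. For large $n$ we have $k\le n/2+O(1)$ and $\frac13\log n\le\lambda\le\log n$.

*Limits at the scale $X$.* Suppose $X\to\infty$. Then $L=m/\sqrt X$ and $\log n=o(L)$. With $z=X\zeta$ and $s=\sqrt{1+z}$ as before,

$$
\frac kL\log\frac{|s+1|^2}{|z|}=\frac kL\log\Big|\frac{s+1}{s-1}\Big|\longrightarrow\operatorname{Re}\zeta^{-1/2}, \tag{11}
$$

locally uniformly for $\zeta\ne0$. The left side is bounded for $|z|\ge X$. The same holds with $m-k$ in place of $k$.

Since $|s+1|^2\ge|z|$, the normalization (6) and the maximum principle give $|q|\le|s+1|^{2k}$ in the slit disc. Together with Lemma 3(a), this shows that $L^{-1}\log|qz^{-k}|$ is locally bounded above for $\zeta\ne0$. By (8), so is $L^{-1}\log|pz^{-k}|$.

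Let $u$ be the limit of the former. By Lemma 3(c), $u\not\equiv-\infty$.

Now apply Lemma 3(b) with

$$T=(s+1)^{2(m-k)}+(s-1)^{2(m-k)},$$

a polynomial in $z$ of degree $m-k$. On the segment, $|s\pm1|^2=|z|$, so we may take $M=e^{CL}$. Off the cut the first term of $T$ dominates. Writing $v_0$ for the limit of $L^{-1}\log|h_0z^{-k}|$, we obtain from (11)

$$
u\le\operatorname{Re}\zeta^{-1/2}\quad(0<|\zeta|<1),\qquad v_0\le C-\operatorname{Re}\zeta^{-1/2}\quad(|\zeta|<1,\ \zeta\notin(-1,0]). \tag{12}
$$

*An impossible inequality.* We claim that $u\le v_0$ cannot hold almost everywhere on either of the segments $(0,1)$ and $(0,i)$.

If it did, then $u\le C-\operatorname{Re}\zeta^{-1/2}$ everywhere on that segment. The segment and $(-1,0)$ divide the disc into two sectors of opening less than $2\pi$. The function $u$ is bounded above on their sides, and is at most $|\zeta|^{-1/2}$ inside.

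By the Phragmén–Lindelöf principle, $u$ is bounded above near 0, so it extends subharmonically to 0. Its decay along the segment then contradicts (9).

*Part (a).* Suppose that the error on $(0,X]$ is $o(X^{2-\delta})$ along a subsequence. Then $R-f=\omega(\hat\nu-\nu)=o(X)$ at $\alpha=X\zeta$, locally uniformly for $0<\zeta<1$. By (2), $|R-f_0|\ge1$ there, that is, $|q|\le|h_0|$. This gives the impossible inequality on $(0,1)$.

*A lower bound for $h_-$.* We now drop the assumption $X\to\infty$. Let $D_\rho$ be the disc $|z+4\rho|\le\rho$. We claim that

$$
\max_{D_\rho}\log|h_-z^{-k}|\ge-O(L). \tag{13}
$$

Otherwise $L^{-1}\log|h_-z^{-k}|\to-\infty$ on $D_\rho$ along a subsequence. We may assume that $X$ tends either to infinity or to a finite limit.

If $X\to\infty$, the convergence to $-\infty$ spreads to the whole sector $|\arg(-\zeta)|<5\pi/6$. Now $q(f_0-f_-)=h_0-h_-$, and $|f_0-f_-|\to\infty$ at $z=X\zeta$ for $\zeta\in(0,i)$, by Stirling's formula. This gives the impossible inequality on $(0,i)$.

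If $X$ is bounded, then $k=O(\log n)$ and $L\asymp\log n$. By Lemma 3(a) and (8), $L^{-1}\log(|p|+|q|)$ is locally bounded above on $\mathbb C$. As in Gonchar (1972), the convergence of $L^{-1}\log|qf_--p|$ to $-\infty$ then spreads along every chain of discs through which $f_-$ continues.

Subtracting the remainders for the two branches in Lemma 2(iii) shows that $L^{-1}\log|q|\to-\infty$ on a disc, and hence locally uniformly on $\mathbb C$. This contradicts (6), and (13) is proved.

*Upper bounds for $h_\pm$.* Apply Lemma 3(b) with

$$
T=z^{m-k}\prod_{j=1}^{n-k}(1\pm2z/j),
$$

which has degree $n-d$. On the rays, the modulus of the product is at most $(\sinh(2\pi|z|)/(2\pi|z|))^{1/2}\le e^{\pi|z|}$. On $\Sigma_0$ it is at most $e^{CL}$.

Where $\pm x>0$, the logarithm of its modulus is at least

$$\sum_{j=1}^{n-k}\frac{2|x|}{j+2|x|}\ge2|x|\log\frac{n-k}{1+2|x|}.$$

Together with Lemma 3(a), this gives, for $\rho+1\le|z|\le\rho(\log n)^{2/3}$,

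$$
\begin{aligned}
\log|h_\pm z^{-k}|&\le-2\lambda|x|+CL+\log^+(1/|x|)\qquad(\pm x>0),\\
\log|qz^{-k}|&\le2\lambda|x|+CL .
\end{aligned} \tag{14}
$$

Since $h_-=h_++q(f_--f_+)$, the bound $2\lambda x+CL+\log^+(1/|x|)$ holds for $\log|h_-z^{-k}|$ on both sides of the imaginary axis within $\Lambda_-$. Averaging over unit discs removes the last term. So, for a suitable $C$, the superharmonic function

$$
\psi=2\lambda x+CL-\log|h_-z^{-k}|
$$

is nonnegative for $2\rho\le|z|\le\frac12\rho(\log n)^{2/3}$ and $|\arg(-z)|\le3\pi/4$.

*Part (b).* We have $Y/\rho\to\infty$ and $L=o(\lambda Y)$. We claim that $\psi(Y\zeta)/(\lambda Y)\to0$ in $L^1_{\rm loc}$ on the sector $|\arg(-\zeta)|<3\pi/4$.

Otherwise a subsequence tends to $+\infty$ or to a strictly positive superharmonic function. Then, for some $\eta>0$, we have $\psi\ge\eta\lambda Y$ on the arc $|z|=Y$, $|\arg(-z)|\le2\pi/3$. The minimum principle in the region $2\rho<|z|<Y$, $|\arg(-z)|<2\pi/3$ gives

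$$
\psi(z)\ge\eta\lambda Y^{1/4}\big(\operatorname{Re}(-z)^{3/4}-(2\rho)^{3/4}\big).
$$

On $D_\rho$ the right side is at least a positive multiple of $L(Y/\rho)^{1/4}$. This contradicts (13), and proves the claim.

Thus, with $z=Y\zeta$, the functions $(\lambda Y)^{-1}\log|h_-z^{-k}|$ tend to $2\operatorname{Re}\zeta$ in the sector. By (14), the corresponding limits for $h_+$ and $q$ in the right half-plane are at most $-2\operatorname{Re}\zeta$ and $2\operatorname{Re}\zeta$, respectively.

The identity $h_-=h_++q(f_--f_+)$ forces the limit for $q$ to equal $2\operatorname{Re}\zeta$ where the half-plane meets the sector. By the maximum principle, it equals $2\operatorname{Re}\zeta$ on the whole half-plane. Consequently

$$
|R-f|=|h_+/q|\le e^{-(4-o(1))\lambda\alpha}
$$

on $[Y,2Y]$, outside a set of measure $o(Y)$. Since $4\lambda\ge\frac43\log n$ and $1/\omega\le C\alpha$ there, part (b) follows. ∎

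**Corollary.** *Let $n\to\infty$ with $d$ bounded and $d\le m$. Then $\hat\nu\to\nu^\flat$ in measure on every compact interval in $(0,\infty)$ if and only if $m/\log n\to\infty$.*

*Proof.* Sufficiency is Theorem 1. For necessity, suppose that the convergence holds while $m=O(\log n)$ along a subsequence. Then $X$ is bounded, and eventually $m\le l$.

If $Y\to\infty$ slowly enough, then $|\hat\nu-\nu^\flat|\le1$ on $[Y,2Y]$ outside a set of measure $o(Y)$. By Theorem 3(b), the same is true of $|\hat\nu-\nu|$. This contradicts (2). ∎
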